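# Near-Optimal Preemption Decisions: A Sharp Cubic Law for Convex Capacity Regions, and Locality on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a high-priority call enters a congested network, existing flows must give up bandwidth. Distributed algorithms can bring the cost of this preemption close to its minimum. In general, however, a nearly minimal cost does not mean that the right flows were preempted. This work shows that it does when flows can be throttled and have independent random bandwidths and priority weights.

We study the maximization of $\alpha\cdot y$ over $y\in K$, $y\le B$, where $K\subseteq[0,1]^n$ is an *arbitrary* compact convex set containing $0$, and $\alpha$ and $B$ are random (for example, uniform). Among all allocations within $\varepsilon n$ of the optimal value, the one farthest from the optimum is at expected $\ell_1$-distance $O(\varepsilon^{1/3})\,n$. The constant depends on neither $n$ nor $K$, and the exponent $1/3$ is best possible. The set of preempted flows obeys the same bound, up to a logarithm, under bounded densities alone. As a result, on every network, the centralized decisions are reproduced to any fixed average accuracy by local message passing, in a number of rounds proportional to the mean hop-count of the flows.

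## I. Introduction

A multi-class network admits an important call by taking bandwidth from less important flows. A central controller that knows all flows can choose them at minimum cost. In a large network, one would like the links to reach the same choice by talking only to their neighbors. The difficulty is that a flow couples all the links it uses, and these links are coupled to further links by other flows.

Jeon and Ji [1] asked when local decisions can match centralized ones. They modeled the decisions on one route as a Gibbs field and examined how well a Markov field approximates it. Their analysis concerns the cost, for flows with geometrically distributed lengths. They left open long-range dependent flows, multiple routes, and the time to convergence.

There are two levels at which a distributed algorithm may match a centralized one. The first is the *cost*. For flows whose rates can be reduced continuously, preemption is a packing linear program, and its value can be approximated locally [2], [3]. The second is the *decisions*: which flows lose bandwidth, and how much. Spatial dependence belongs to this second level, where the known general results require weak coupling [4] or strong convexity [5]. Hence two issues arise: (a) *When* does near-optimal cost force near-optimal decisions? (b) *How much* communication do those decisions need?

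**Probabilistic perspective:** We treat rate-reducing preemption and place no restriction on topology, routes or capacities. Only the bandwidth and the weight of each flow are random. The results are as follows.

(a) *A universal cubic law.* Moving the optimal allocation by $r$ per flow costs at least of order $r^3$ per flow, for every convex capacity region (Theorem 1). No condition number or dimension enters the bound. In the language of random optimization, all these problems have the asymptotic essential uniqueness of Aldous [6], and their Aldous–Percus scaling exponent [7] is at most 3.

(b) *Recovery of the decisions.* Thresholding any near-optimal allocation recovers nearly all the centralized decisions (Theorem 2).

(c) *Sharpness.* There are packing linear programs that attain the exponent 3 (Theorem 3).

(d) *Trade-off.* After $T$ rounds of price exchange, the average error in the allocation is $O((\bar h/T)^{1/3})$ on every network, where $\bar h$ is the mean hop-count (Corollary 1).

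Section II gives examples and the formulation. Section III develops the probabilistic tools, and Section IV describes the algorithm. Section V states the main results. Section VI discusses related work, and Section VII concludes. Proofs are in the appendices.

## II. Distributed Preemption

### A. Examples

Each flow has a bandwidth, and a weight that is the cost per unit of bandwidth taken from it. Two examples show what can go wrong.

*Example 1: random weights are not enough.* Take a regular bipartite expander of bounded degree with $n/2$ vertices on each side. Every set of at most $n/4$ vertices on one side has at least $1+c$ times as many neighbors. Let the vertices be flows of bandwidth $1/2$, and let the edges be links of capacity $1/2$. Draw the weights uniformly from $[1-\eta,1]$, where $(1+c)(1-\eta)>1$.

Since the graph is bipartite, the optimum keeps an independent set of maximum weight. If an independent set meets both sides, replacing its smaller part by the neighbors of that part increases the weight. So the optimum keeps the heavier side and preempts the other.

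The opposite decision typically loses only $O(\sqrt n)$. Moreover, which side is heavier is asymptotically independent of any $o(n)$ fixed weights. An algorithm with $o(\log n)$ rounds therefore errs on about half of the flows. If the bandwidths are uniform on $[1/2,1]$, the optimal allocation is the same.

*Example 2: flows must be divisible.* Take the complete bipartite graph, with capacities $1$, and with weights and bandwidths uniform on $[0,1]$. Suppose each flow must be kept whole or dropped. An optimal choice keeps the left flows of bandwidth at most $\theta$ and the right flows of bandwidth at most $1-\theta$, for some $\theta$. The retained value is $\frac n8(\theta^2+(1-\theta)^2)+o(n)$, uniformly in $\theta$. Thus the opposite choices $\theta=0$ and $\theta=1$ are both within $o(n)$ of the optimum.

### B. Problem Formulation

**Variables:** There are $n$ flows. Flow $k$ has weight $\alpha_k$ and bandwidth $B_k\in(0,1]$, and keeps a rate $y_k\le B_k$. The *capacity region* $K\subseteq[0,1]^n$ is the set of rate vectors that can be carried once the new calls are admitted. It is any fixed compact convex set containing $0$.

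A *network* with $L$ links is the case
$$K=\{y\in[0,1]^n: Ay\le C\},\tag{1}$$
where $A_{ik}=1$ if flow $k$ uses link $i$, $A_{ik}=0$ otherwise, and $C_i\ge0$ is the capacity left by the new calls. General convex regions also cover multipath rerouting and wireless time-sharing.

**Assumptions:**

(A1) The $2n$ variables $\alpha_k,B_k$ are independent. Each $\alpha_k$ has a density at most $\varphi$, and each $B_k$ has a density at most $\psi$. Note that $\psi\ge1$.

(A2) For some $\kappa\ge1$, we have $\Pr(B_k\le x+u\mid B_k>x)\ge u/\kappa$ for all $k$, all $u\in[0,1]$, and all $x\ge0$ with $\Pr(B_k>x)>0$.

The laws may differ between flows. Assumption (A1) allows priority classes with a small random jitter. Assumption (A2) holds with $\kappa=1$ for every nonincreasing density on $[0,1]$. It also holds for every density that is at least $1/\kappa$ on a support $[0,b_k]$.

**Problem statement:** An allocation is *feasible* if $y\in K$ and $y\le B$. Minimizing the preemption cost $\alpha\cdot(B-y)$ amounts to computing
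$$V(\alpha,B)=\max\{\alpha\cdot y: y\in K,\ y\le B\}.\tag{2}$$
Let $z$ be the maximizer, which is almost surely unique, and let $s=B-z$. The centralized decision is $d_k=1$ (preempt) if $s_k>0$, and $d_k=0$ otherwise.

**Goal:** We want to bound how far a feasible allocation of nearly optimal value can be from $z$ and $d$, uniformly over $n$ and $K$.

## III. Probabilistic Model of Preemption Decisions

### A. Certificates and Margins

A *certificate* is a pair $(z,\lambda)$ with $z$ feasible, $\lambda\ge0$, $\lambda_ks_k=0$ for all $k$, and
$$(\alpha-\lambda)\cdot(y-z)\le0\quad\text{for all }y\in K.$$
It implies that every feasible $y$ satisfies
$$\alpha\cdot(z-y)\ \ge\ \lambda\cdot(B-y).\tag{3}$$

The *margin* of flow $k$ is $m_k=\psi s_k+\varphi\lambda_k$. It measures how firm the decision on that flow is. The margins are dependent, but they are jointly unlikely to be small.

**Lemma 1.** *Assume (A1). Almost surely there is exactly one certificate. For every set $J$ of flows and every Borel set $U\subseteq[0,\infty)^J$,*
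$$\Pr\big((m_k)_{k\in J}\in U\big)\le2^{|J|}\operatorname{vol}(U).$$

The proof is in Appendix A.

### B. Response to a Change of Weights

Let $(z',\lambda')$ be the certificate for the weights $\alpha+\xi$ and the same bandwidths, and let $s'=B-z'$. Applying (3) to both problems and adding gives
$$\xi\cdot(z'-z)\ \ge\ \lambda'\cdot s+\lambda\cdot s'.\tag{4}$$
Let $D$ be the set of flows whose decision changes, so that exactly one of $s_k,s'_k$ is zero. By (4), changing a decision is expensive unless one of its two margins is small. The next lemma says that the allocation cannot move far while few decisions change.

**Lemma 2.** *Assume (A1) and (A2). For every fixed $\xi\in\mathbb R^n$,*
$$\mathbb E\exp\Big(\frac{\|z'-z\|_1}{4\kappa}-\frac34|D|\Big)\le1.$$

The proof is in Appendix B. The reason is that an allocation which moves far must run into many of the random bounds $B_k$.

## IV. Distributed Preemption Algorithm

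### A. Algorithm

Consider a network (1) with weights in $[0,1]$. Flow $k$ uses $h_k\ge1$ links, link $i$ carries $F_i\ge1$ flows, and $\bar h=\frac1n\sum_kh_k$. We use the diagonally scaled primal–dual iteration of Pock and Chambolle [8]. Start from rates $x^0=0$ and prices $p^0=0$, and let $[\cdot]_a^b$ denote clipping to $[a,b]$. Each round computes
$$x_k^{t+1}=\Big[x_k^t+\frac{\alpha_k-(A^\top p^t)_k}{h_k}\Big]_0^{B_k},\qquad
p_i^{t+1}=\Big[p_i^t+\frac{(A(2x^{t+1}-x^t))_i-C_i}{F_i}\Big]_0^1 .$$

After $T$ rounds, let $\bar x=\frac1T\sum_{t=1}^Tx^t$. Link $i$ announces $r_i=C_i/(A\bar x)_i$ if it is overloaded, and $r_i=1$ otherwise. Flow $k$ keeps the rate $y_k=\bar x_k\min_{i:A_{ik}=1}r_i$.

**Lemma 3.** *The output $y$ is feasible, and $\alpha\cdot(z-y)\le\bar hn/(2T)$.*

This is the standard estimate for the iteration. Appendix C includes the proof for completeness.

### B. Information Exchange

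In each round, a flow exchanges one number with each of its links. Hence $y_k$ depends only on the data within $2T+1$ steps of $k$ in the flow–link incidence graph. Lemma 3 controls only the cost: it holds in Example 1, where the decisions are wrong.

## V. Near-Optimality and Complexity

### A. The Cubic Law

**Definition 1.** *A feasible $y$ is $\varepsilon$-optimal if $\alpha\cdot(z-y)\le\varepsilon n$. Let*
$$R(\varepsilon)=\max\{\|y-z\|_1: y\text{ is }\varepsilon\text{-optimal}\},\qquad \delta=(\varphi\psi\varepsilon)^{1/3}.$$

**Theorem 1.** *Assume (A1) and (A2). For every $n$, every capacity region $K$ and every $\varepsilon>0$,*
$$\mathbb E\,R(\varepsilon)\ \le\ 67\,\kappa\,(\varphi\psi\varepsilon)^{1/3}\,n.$$

The proof is in Appendix D. We make three observations.

(a) The maximum is inside the expectation. The theorem therefore covers every algorithm, including one that sees all the data and looks for a distant near-optimal allocation. Any method that approximates the value also approximates the optimizer.

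(b) Example 1 shows that (A2) cannot be dropped, and that perturbing only the weights cannot give such a bound. Example 2 shows that the bound fails for indivisible flows.

(c) The theorem still says something about indivisible flows when $L\ll n$. In a network with weights in $[0,1]$, the vertex $z$ has at most $L$ flows with $0<z_k<B_k$. So the best all-or-nothing allocation is $(L/n)$-optimal, and it lies within $R(L/n)$ of $z$.

### B. Recovery of the Decisions

**Definition 2.** *For an $\varepsilon$-optimal $y$, let $\hat d_k(y)=1$ if $B_k-y_k>\delta/\psi$, and $\hat d_k(y)=0$ otherwise. Let $M(\varepsilon)$ be the maximum, over all such $y$, of the number of flows with $\hat d_k(y)\ne d_k$.*

**Theorem 2.** *Assume only (A1), and let $0<\delta\le1$. For every $n$ and every capacity region $K$,*
$$\mathbb E\,M(\varepsilon)\ \le\ 243\,\delta\,\log_2(2\psi/\delta)\,n.$$

The proof is in Appendix E. This result covers bandwidths that are bounded away from zero, such as those simulated in [1]. For these, the preempted *amounts* may depend on distant flows, as in Example 1. The preempted *set* is nevertheless recoverable.

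### C. Sharpness

**Theorem 3.** *Let all $\alpha_k,B_k$ be independent and uniform on $[0,1]$. There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1]$, there are arbitrarily large $n$ and regions $K=\{y\in[0,1]^n:Ay\le C\}$, with real $A,C\ge0$, for which*
$$\mathbb E\,R(\varepsilon)\ \ge\ c\,\varepsilon^{1/3}n.$$

The proof is in Appendix F. For uniform data, Theorems 1 and 3 together give
$$\sup_{n,K}\ \mathbb E R(\varepsilon)/n=\Theta(\varepsilon^{1/3}).$$

### D. Optimality and Complexity Trade-off

Lemma 3 and Theorems 1 and 2 give the following.

**Corollary 1.** *Run the algorithm for $T$ rounds on any network with weights in $[0,1]$. Let $\delta=(\varphi\psi\bar h/(2T))^{1/3}$ and suppose $\delta\le1$. Under (A1), the expected fraction of flows with $\hat d_k(y)\ne d_k$ is at most $243\,\delta\log_2(2\psi/\delta)$. Under (A1) and (A2), $\mathbb E\|y-z\|_1\le67\kappa\delta n$.*

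Thus $O(\kappa^3\varphi\psi\bar h/r^3)$ rounds give an average allocation error of at most $r$. This number does not otherwise depend on the size of the network, the topology, the number of flows per link, or the longest flow. In particular, the centralized optimum is, on average over the flows, nearly a local function of the data. This is the form of approximate spatial Markov dependence that holds on all networks.

On a single route, even the mean hop-count need not be bounded.

**Corollary 2.** *Let the flows be intervals on a line, with weights in $[0,1]$, and assume (A1) and (A2). With a shared random offset and information from $N_d$ hops, the links can compute a feasible $y$ with*
$$\frac{\mathbb E\|y-z\|_1}{n}\le67\kappa\Big(\frac{\varphi\psi}{n}\sum_k\min\{1,h_k/N_d\}\Big)^{1/3}.$$

To see this, cut the line into blocks of $N_d$ links at a uniform offset. Drop the flows that cross a cut, and optimize within each block. The loss is at most the number of dropped flows, and flow $k$ is dropped with probability at most $\min\{1,h_k/N_d\}$. Apply Theorem 1 for each offset, and then Jensen's inequality.

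For example, suppose the fraction of flows longer than $x$ hops is $O(x^{-\gamma})$ with $0<\gamma<1$. The error is then $O(N_d^{-\gamma/3})$.

## VI. Related Work and Discussions

**Connection preemption:** Garay and Gopal [9] proved that the all-or-nothing problem is NP-complete. De Oliveira et al. [10] proposed policies that include rate reduction, which is the version studied here. The question of matching centralized decisions by local exchange, with the flows regarded as random, comes from [1].

**Distributed optimization and correlation decay:** Local approximation of the value of packing programs goes back to Papadimitriou and Yannakakis [2]. Kuhn, Moscibroda and Wattenhofer [3] give general upper and lower bounds. By Theorem 1, such value guarantees become guarantees on the solution. Gamarnik, Goldberg and Weber [4] prove correlation decay for random decision networks when interactions are weak relative to the randomness. Rebeschini and Tatikonda [5] prove it for strongly convex network flows on expanders. Those works obtain exponential rates. Our rate is polynomial and averaged over flows, but it allows linear costs, hard constraints and all graphs.

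**Near-optimal solutions of random problems:** Aldous [6] proved essential uniqueness for random assignment. Aldous and Percus [7] introduced the scaling exponent, and found the value 3 for matchings and tours by nonrigorous analysis and simulation. The value 2 was proved for spanning trees in [11]. Other problems have many distant near-optimal solutions [12]. Chatterjee and Ray [13] give a general framework for a much narrower window around the optimal value. Theorems 1 and 3 determine the worst exponent over all convex regions with random bounds. They do not apply to the matching and tour models, which have no such bounds.

**Error bounds and smoothed analysis:** Hoffman's bound [14] converts loss into distance, with a constant that depends on the constraint matrix. Recent smoothed analyses keep the matrix fixed and perturb costs or bounds. They study simplex pivots [15], exact regularization [16] and stability radii [17]. Our question concerns a loss proportional to $n$, where the optimal basis may change in linearly many places.

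**Techniques:** Lemma 1 is a joint, convex version of isolation arguments [18] and of conditioning on an optimal basis [19]. The thinning in Lemma 2 follows Clarkson and Shor [20] and is close to stable sample compression [21]. Appendix D pays for a data-dependent choice with relative entropy, as in Russo and Zou [22]. Appendix F uses Minty's parametrization of monotone maps [23].

## VII. Conclusions

For divisible flows with independent random weights and bandwidths, near-optimal cost forces near-optimal decisions in every convex capacity region. The relation is cubic, and this is sharp. It follows that centralized preemption can be approximated locally on every network, including networks with long flows and many routes.

Two questions remain. The regions in Theorem 3 have real coefficients, and we do not know whether sparse $0/1$ routing matrices attain the exponent 3. Also, Theorem 3 is a statement about near-optimal allocations. It does not show that the rate $T^{-1/3}$ is the best possible for distributed algorithms.

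## Appendix A. Proof of Lemma 1

*Existence.* The function $V(\alpha,\cdot)$ is finite, concave and nondecreasing on $[0,\infty)^n$. At any $B>0$ it has a supergradient $\lambda\ge0$. For $y\in K$,
$$\alpha\cdot y\le V(\alpha,y)\le\alpha\cdot z+\lambda\cdot(y-B).$$
Taking $y=z$ gives $\lambda\cdot s=0$. Hence $(z,\lambda)$ is a certificate.

*Uniqueness.* Every maximizer $z$ is a subgradient of the convex function $V(\cdot,B)$ at $\alpha$. In every certificate, $\lambda$ is a supergradient of $V(\alpha,\cdot)$ at $B$. Indeed, $y\in K$ and $y\le\tilde B$ imply $\alpha\cdot y\le\alpha\cdot z+\lambda\cdot(\tilde B-B)$. Convex functions are differentiable almost everywhere. By Fubini's theorem, the maximizer and the certificate are unique for Lebesgue-almost every $(\alpha,B)\in\mathbb R^n\times(0,\infty)^n$.

*Margins.* Fix a partition $J=J_1\cup J_2$. Let $E$ be the event that the certificate is unique, $\lambda=0$ on $J_1$, and $s=0$ on $J_2$. These $2^{|J|}$ events cover almost all outcomes.

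Fix all data except $\omega=(B_{J_1},\alpha_{J_2})$. For almost every such choice, the certificate is unique for Lebesgue-almost every $\omega$. Describe a certificate by $(z,q)$, where $q=\alpha-\lambda$.

If $\omega\in E$, then the same $(z,q)$ is a certificate for every $\hat\omega\ge\omega$. This is because we only raise bounds whose multiplier is zero, and weights whose slack is zero. Any two points of $E$ lie below a common $\hat\omega$ with a unique certificate. So $(z,q)$ is constant on $E$.

On $E$, the vector $(m_k)_{k\in J}$ is therefore a fixed translate of $(\psi B_{J_1},\varphi\alpha_{J_2})$, whose density is at most 1. Each partition contributes at most $\operatorname{vol}(U)$. ∎

## Appendix B. Proof of Lemma 2

We use a basic consequence of convexity. A unique maximizer remains the unique maximizer if we remove bounds that it satisfies strictly, or add bounds that it satisfies. As in Appendix A, all the maximizers below are almost surely unique.

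Let $S=\{k:s_k=0\}$ and $D_+=\{k\notin S:s'_k=0\}$. The set $S$ takes a given value exactly when the maximizer with only those bounds meets all of them and is strictly below every other $B_k$. Condition on $\alpha$, $S$ and $B_S$. Then $z$ is fixed, and the $B_k$ with $k\notin S$ are independent, each conditioned on $B_k>z_k$. Write $\Pr'$ and $\mathbb E'$ for this conditional law.

For $Q\subseteq S^c$, let $y^Q$ maximize $(\alpha+\xi)\cdot y$ over $K$ with only the bounds in $S\cup Q$. It is a function of $B_Q$. Let $E_Q$ be the event that $y^Q=B$ on $Q$. For $k\notin S\cup Q$, let $v_k^Q$ be the $\Pr'$-distribution function of $B_k$ evaluated at $y_k^Q$.

Now choose $H\subseteq S^c$ uniformly and independently. Consider the event that $Q\subseteq H$, that $E_Q$ holds, and that $B_k>y_k^Q$ for all $k\in H\setminus Q$. On it, $y^H=y^Q$ and $Q=\{k\in H:y^H_k=B_k\}$. These events are thus disjoint for different $Q$, so
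$$\sum_Q\mathbb E'\Big[\mathbf 1_{E_Q}\,2^{-|Q|}\prod_{k\notin S\cup Q}(1-v_k^Q/2)\Big]\le1.$$

On the other hand, $D_+=Q$ exactly when $E_Q$ holds and $B_k>y_k^Q$ for all $k\notin S\cup Q$. In that case $z'=y^Q$. Since $(1-v)e^{v/2}\le1-v/2$ on $[0,1]$,
$$\mathbb E'\Big[2^{-|D_+|}\exp\Big(\tfrac12\sum_{k\notin S\cup D_+}v_k^{D_+}\Big)\Big]
=\sum_Q\mathbb E'\Big[\mathbf 1_{E_Q}2^{-|Q|}\prod_{k\notin S\cup Q}(1-v_k^Q)e^{v_k^Q/2}\Big]\le1.$$

By (A2), $v_k^{D_+}\ge(z'_k-z_k)^+/\kappa$. Also, $(z'_k-z_k)^+$ is zero on $S$ and at most $1\le\kappa$ on $D_+$. Using $\frac12+\ln2\le\frac32$ and removing the conditioning,
$$\mathbb E\exp\Big(\frac{\|(z'-z)^+\|_1}{2\kappa}-\frac32|D_+|\Big)\le1.$$
Exchanging the roles of $\alpha$ and $\alpha+\xi$ gives the same bound for $(z-z')^+$ and $D\setminus D_+$. The Cauchy–Schwarz inequality combines the two. ∎

## Appendix C. Proof of Lemma 3

For $w=(x,p)$, define
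$$\mathcal L(x,p)=\alpha\cdot x-p\cdot(Ax-C),\qquad \|w\|_*^2=\sum_{i,k:A_{ik}=1}(x_k-p_i)^2 .$$
The latter is a positive semidefinite form, equal to $\sum_kh_kx_k^2+\sum_iF_ip_i^2-2p\cdot Ax$.

Let $0\le x\le B$ and $p\in[0,1]^L$. Adding the optimality inequalities of the two clipping steps gives
$$\mathcal L(x,p^{t+1})-\mathcal L(x^{t+1},p)\le\langle w^{t+1}-w^t,\,w-w^{t+1}\rangle_*\le\tfrac12\|w-w^t\|_*^2-\tfrac12\|w-w^{t+1}\|_*^2 .$$
Average over $t$, and let $\bar p$ be the average price. Since $\|w\|_*^2\le\bar hn$, we get $\mathcal L(x,\bar p)-\mathcal L(\bar x,p)\le\bar hn/(2T)$.

Take $x=z$, and let $p$ indicate the links overloaded by $\bar x$. Then
$$\alpha\cdot\bar x-\|(A\bar x-C)^+\|_1\ge\alpha\cdot z-\bar hn/(2T).$$
The scaled vector $y$ is feasible, and
$$\alpha\cdot(\bar x-y)\le\sum_i(1-r_i)(A\bar x)_i=\|(A\bar x-C)^+\|_1 .$$
Subtracting gives the lemma. ∎

## Appendix D. Proof of Theorem 1

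We tilt the weights toward the farthest near-optimal allocation. This tilt depends on the data, whereas Lemmas 1 and 2 apply to fixed tilts. We therefore hide it in Gaussian noise.

Set
$$t^2=\frac\varepsilon\varphi,\qquad b=\frac{\varepsilon}{12\kappa\delta},\qquad I=\frac{nb^2}{2t^2}=\frac{\delta n}{288\kappa^2\psi}\le\frac{\delta n}{288}.$$
Let $\sigma\in\{-1,1\}^n$ be the first sign vector for which some $\varepsilon$-optimal $y$ has $\sigma\cdot(y-z)=R(\varepsilon)$. Let $g$ be an independent standard Gaussian vector, and put $\xi=tg+b\sigma$. Primes refer to the weights $\alpha+\xi$. Define
$$\Delta=z'-z,\qquad\rho=\mathbb E\|\Delta\|_1,\qquad\Gamma(x)=\max_{y\text{ feasible}}(\alpha+x)\cdot(y-z).$$

*Step 1: noise alone gains little.* If $f$ is convex on $\mathbb R$ with slopes in $[0,1]$, then
$$\int\big(f(a+x)+f(a-x)-2f(a)\big)\,da\le x^2 .$$
Indeed, equality holds for $f(a)=(a-c)^+$, and $f''$ is a measure of mass at most 1. The integrand is nonnegative.

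The function $V$ is of this kind in each $\alpha_k$. So adding $\tau g_k$ to one weight raises $V$ by at most $\varphi\tau^2/2$ in expectation. We have $\Gamma(x)=V(\alpha+x,B)-V(\alpha,B)-x\cdot z$ and $\mathbb E\,g\cdot z=0$. Adding the noise one coordinate at a time gives
$$\mathbb E\,\Gamma(tg)\le\varepsilon n/2,\qquad\mathbb E\,\Gamma(2tg)\le2\varepsilon n.\tag{5}$$

*Step 2: the tilt detects $R$.* Given $(\alpha,B)$, evaluate $\Gamma(\xi)$ at the allocation $y$ that defines $\sigma$, and average over $g$. The result is at least $bR(\varepsilon)-\varepsilon n$. Also,
$$\Gamma(\xi)=(\alpha+tg)\cdot\Delta+b\sigma\cdot\Delta\le\Gamma(tg)+b\|\Delta\|_1 .$$
By (5),
$$\mathbb ER(\varepsilon)\le\frac{3\varepsilon n}{2b}+\rho=18\kappa\delta n+\rho.\tag{6}$$

*Step 3: the left side of (4) is small.* The optimality of $z'$ gives $\alpha\cdot\Delta\ge-\xi\cdot\Delta$. Therefore
$$\Gamma(2tg)\ge\alpha\cdot\Delta+2(\xi-b\sigma)\cdot\Delta\ge\xi\cdot\Delta-2b\|\Delta\|_1 .$$
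By (5),
$$\mathbb E[\xi\cdot\Delta]\le2\varepsilon n+2b\rho.\tag{7}$$

*Step 4: change of measure.* The law of $(\alpha,B,\xi)$ has relative entropy $I$ with respect to the law of $(\alpha,B,tg)$. In particular, almost sure statements for fixed tilts remain valid. We use the entropy inequality
$$\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X .$$
It shows that a bounded variable $X$ with $\mathbb Ee^X\le1$ for each fixed tilt has $\mathbb EX\le I$ under our tilt. Lemma 2 thus yields
$$\rho\le\kappa\,(3\,\mathbb E|D|+4I).\tag{8}$$

Let $N$ and $N'$ count the flows with $m_k\le\delta$ and $m'_k\le\delta$, respectively. Lemma 1 gives $\mathbb EN\le2\delta n$. For a fixed tilt, it also gives
$$\mathbb Ee^{N'}=\sum_J(e-1)^{|J|}\Pr(m'_k\le\delta\text{ for all }k\in J)\le(1+2(e-1)\delta)^n\le e^{4\delta n}.$$
Hence $\mathbb EN'\le4\delta n+I$ under our tilt.

*Step 5: conclusion.* A flow in $D$ with both margins above $\delta$ contributes at least $\delta^2/(\varphi\psi)=\varepsilon/\delta$ to the right side of (4). So $|D|\le N+N'+(\delta/\varepsilon)\,\xi\cdot\Delta$. By (7),
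$$\mathbb E|D|\le8\delta n+I+\frac{\rho}{6\kappa}.$$
Substituting in (8) gives $\rho\le24\kappa\delta n+7\kappa I+\rho/2$. Thus $\rho\le49\kappa\delta n$, and (6) completes the proof. ∎

## Appendix E. Proof of Theorem 2

For a nonempty set $W$ of flows, let $m^W$ be the margins for the weights $\alpha+(\delta/\varphi)\mathbf 1_W$. Call $W$ *critical* if $\sum_{k\in W}m_k^W\le4\delta|W|$. By Lemma 1, a fixed set of size $w$ is critical with probability at most
$$2^w(4\delta w)^w/w!\le(8e\delta)^w .$$
Put $x=60\delta n$. Since $\binom nw\le(en/w)^w$, some set of size $w$ is critical with probability at most $(x/w)^w$. Let $w^*$ be the largest size of a critical set, or $0$ if there is none. Then
$$\mathbb E\max\{\delta n,w^*\}\le2x+\sum_{w>2x}w(x/w)^w\le2x+\sum_{w\ge1}x\,2^{1-w}=240\,\delta n.\tag{9}$$

Take any $\varepsilon$-optimal $y$. The flows with $m_k\le\delta$ do not depend on $y$, and their expected number is at most $2\delta n$. Every other error is of one of two kinds.

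*First kind: $\lambda_k>\delta/\varphi$ and $B_k-y_k>\delta/\psi$.* By (3), there are at most $\varepsilon n\varphi\psi/\delta^2=\delta n$ such flows.

*Second kind: $s_k>\delta/\psi$ and $B_k-y_k\le\delta/\psi$.* Divide these flows into at most $\log_2(2\psi/\delta)$ classes, so that within each class $s_k\in(a,2a]$ for some $a$. We show that a class $W$ of size $w\ge\delta n$ is critical.

Let primes refer to $\xi=(\delta/\varphi)\mathbf 1_W$. The optimality of $z'$ gives $\xi\cdot(y-z')\le\alpha\cdot(z'-y)\le\varepsilon n$. Hence
$$\psi\sum_{k\in W}s'_k\le\delta w+\varphi\psi\varepsilon n/\delta=\delta w+\delta^2n\le2\delta w.$$
By (4) and $z'\le B$,
$$a\sum_{k\in W}\lambda'_k\le\xi\cdot(z'-z)\le\frac\delta\varphi\sum_{k\in W}s_k\le\frac{2a\delta w}{\varphi}.$$
Together these give $\sum_{k\in W}m_k^W\le4\delta w$, so $W$ is critical.

Every class thus has size at most $\max\{\delta n,w^*\}$, whatever $y$ is. By (9),
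$$\mathbb EM(\varepsilon)\le3\delta n+240\,\delta n\log_2(2\psi/\delta).$$
The logarithm is at least 1, and the theorem follows. ∎

## Appendix F. Proof of Theorem 3

It suffices to prove the following, with absolute constants $c_0,C_0,n_0>0$.

**Claim.** *For every $n\ge n_0$ there is a region of the stated form in which, with probability at least $c_0$, some feasible $y$ has $\alpha\cdot(z-y)\le C_0/n^2$ and $\|y-z\|_1\ge c_0$.*

Given $\varepsilon$, take $n=\max\{n_0,\lceil(C_0/\varepsilon)^{1/3}\rceil\}$. Then $\mathbb ER(\varepsilon)\ge c_0^2\ge c\,\varepsilon^{1/3}n$. Products of copies of this region give arbitrarily large $n$.

We prove the Claim for a random region that is independent of $(\alpha,B)$. By averaging, it then holds for some fixed region.

*Step 1: the region.* Fix a sufficiently small absolute constant $\eta>0$, and let $\nu=\lfloor\eta^{3/2}n\rfloor$. Let $G$ be an $n\times\nu$ standard Gaussian matrix with rows $g_k$. Let the $a_k$ be independent and uniform on $[1-\eta,1]$. Set
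$$K=\{y\in[0,1]^n:\ y\le a+Gu\text{ for some }u\in\mathbb R^\nu\}.$$
This is a down-closed polytope containing $0$, so it has the stated form.

Problem (2) is now to maximize $\sum_kf_k(g_k\cdot u)$ over $u$, where $f_k(p)=\alpha_k\min\{B_k,a_k+p\}$ for $p\ge-a_k$, and $f_k(p)=-\infty$ otherwise. For a maximizer $u$, put $x=a+Gu$, so that $z=\min\{B,x\}$. Partition the flows into
$$Z=\{x_k=0\},\quad U=\{0<x_k<B_k\},\quad S=\{x_k=B_k\},\quad O=\{x_k>B_k\}.$$
Choose $u$ at a vertex of the arrangement of breakpoint hyperplanes. By general position, almost surely $|Z\cup S|=\nu$ and $u\ne0$. Optimality gives a vector $q$ with $G^\top q=0$ and
$$q_k\ge\alpha_k\text{ on }Z,\quad q_k=\alpha_k\text{ on }U,\quad0\le q_k\le\alpha_k\text{ on }S,\quad q_k=0\text{ on }O.$$
Call the outcome *regular* if these inequalities are strict. In that case $u$ is the unique maximizer.

For a fixed partition with $U\neq\emptyset$, each $q_k$ on $Z\cup S$ is a nonzero linear form in $\alpha_U$. So outcomes with $U\ne\emptyset$ are almost surely regular.

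*Step 2: the typical optimum.* Let $J=\{k:B_k>a_k,\ \alpha_k>1/2\}$. Let $\mathcal G$ be the event that
$$|J|\ge\eta n/5,\qquad\sum_k(B_k-a_k)^+\le\eta^2n,\qquad\|G\|\le3\sqrt n,$$
and that every unit vector $e$ satisfies
$$\#\{k\in J:g_k\cdot e\le-\tfrac12\}\ge|J|/4,\qquad\#\{k\in J:|g_k\cdot e|\le\tfrac1{10}\}\le|J|/10.\tag{10}$$

Then $\Pr(\mathcal G)\to1$. The first two conditions follow from the law of large numbers, with means $\eta/4$ and $\eta^2/6$. The third is the standard Gaussian norm bound.

For (10), the two Gaussian probabilities are $0.308\ldots$ and $0.079\ldots$. By the Vapnik–Chervonenkis theorem, the empirical frequencies of all half-spaces are within $0.01$ of their probabilities with probability tending to one, provided the ratio of dimension to sample size is below a small constant. Here $J$ is independent of $G$, and $\nu/|J|\le5\sqrt\eta$. See [24] for both tools.

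On $\mathcal G$, consider the identity $\sum_kq_k\,g_k\cdot u=0$. Its positive terms come from $U\cup S$ and sum to at most $\eta^2n$. By (10), at least $|J|/4$ flows of $J$ have $g_k\cdot u\le-\|u\|_2/2$. These lie in $Z\cup U$ and have $q_k>1/2$. Hence $|J|\,\|u\|_2/16\le\eta^2n$, and so $\|u\|_2\le80\eta$.

It follows that $(1-\eta)^2|Z|\le\|Gu\|_2^2\le57600\,\eta^2n$. For small $\eta$, we conclude that
$$|S|\ge\nu/2,\qquad|U\cap J|\ge|J|/4-\nu\ge|J|/5.\tag{11}$$
In particular, outcomes in $\mathcal G$ are almost surely regular.

For $j\in S$, let $e^j$ be the unit vector orthogonal to $g_l$ for all $l\in(Z\cup S)\setminus\{j\}$, with $g_j\cdot e^j<0$. Put $v^j=Ge^j$. This is the direction in which $x$ moves when flow $j$ is released from its bound. By (10) and (11), on $\mathcal G$,
$$\sum_{k\in U}|v^j_k|\ge|J|/100\ge\eta n/500.\tag{12}$$

*Step 3: estimates for a pair of flows.* Fix $j\ne k$ and $r>0$, and write $v=v^j$. With each event restricted to regular outcomes, we show that
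$$\Pr\big(j\in S,\ k\in U,\ |v_k|\le r|v_j|\big)\le16r,\tag{13}$$
$$\Pr\big(j\in S,\ k\in U,\ \min\{x_k,B_k-x_k\}\le r|v_k/v_j|\big)\le8\pi r/\eta,\tag{14}$$
$$\Pr\big(j\in S,\ k\in O,\ x_k-B_k\le r|v_k|\big)\le r.\tag{15}$$

On the event in (15), $u$ is also the unique maximizer with flow $k$ deleted. So $u$ and $e^j$ agree with functions of the data of the other flows. The event confines $B_k$ to an interval of length $r|g_k\cdot e^j|$, whose mean is at most $r$. This proves (15).

For (13) and (14), define a polyhedral convex function on the plane by
$$\Phi(p)=-\max\Big\{\sum_{l\ne j,k}f_l(g_l\cdot\tilde u):\ (g_j\cdot\tilde u,\,g_k\cdot\tilde u)=p\Big\}.$$
It is independent of the values of $a,\alpha,B$ at $j$ and $k$. Its law is invariant under rotations, because the law of the pair $(g_j,g_k)$ is.

On each relatively open edge $E$ of the cell complex of $\Phi$, the subdifferential is a fixed segment or ray $E^*$ perpendicular to $E$. Let $\ell_E$ and $\ell_E^*$ be the lengths of $E$ and $E^*$ inside the disc of radius $\sqrt2$ about $0$. By monotonicity, the map $(p,p')\mapsto p+p'$ is injective on the graph of $\partial\Phi$. It sends the products of these truncated sets to disjoint rectangles in the disc of radius $2\sqrt2$. Hence
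$$\sum_E\ell_E\,\ell_E^*\le8\pi.\tag{16}$$

Suppose $j\in S$ and $k\in U$, and let $p=(g_j\cdot u,g_k\cdot u)$. The relation $G^\top q=0$ gives $(q_j,q_k)\in\partial\Phi(p)$. Both points lie in the disc of radius $\sqrt2$, and
$$p_1=B_j-a_j,\qquad q_k=\alpha_k .$$
By independence, almost surely $p$ is neither a vertex of the complex nor interior to a two-dimensional cell. So $p$ lies on an edge $E$.

When $u$ moves slightly along $\pm e^j$, each $f_l$ with $l\ne j,k$ is either unchanged or linear with slope $q_l$. The subgradient inequality for $\Phi$ is therefore tight along $\pm(v_j,v_k)$. Thus $E$ is parallel to $(v_j,v_k)$. If $\omega_E$ is the angle between $E$ and the first axis, then $|v_k/v_j|=|\tan\omega_E|$.

Condition on $\Phi$. For the edge to be $E$, the value $B_j-a_j$ must lie in an interval of length $\ell_E|\cos\omega_E|$, and $\alpha_k$ must lie in an interval of length $\ell_E^*|\cos\omega_E|$. This has probability at most $\ell_E\ell_E^*\cos^2\omega_E$.

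A uniform rotation of $\Phi$ preserves $\ell_E\ell^*_E$, and makes $|\tan\omega_E|\le r$ with probability at most $2r/\pi$. With (16), this gives (13).

For (14), note that $E$ and $B_j-a_j$ determine $p_2$, and that $x_k=a_k+p_2$. Over $(a_k,B_k)$, the additional condition has probability at most $2r|\tan\omega_E|/\eta$. Since $\cos^2\omega\,|\tan\omega|\le\frac12$, inequality (16) gives (14).

*Step 4: many directions allow a long move.* From now on, implied constants may depend on $\eta$.

Call $j\in S$ *steep* if $|v_j^j|>H$. On $\mathcal G$, we have $\|v^j\|_2^2\le9n$ and $|U|\ge\eta n/25$. So at least $\eta n/50$ flows $k\in U$ have $|v^j_k|\le\sqrt{450/\eta}$. Summing (13) over pairs shows that the expected number of steep flows on $\mathcal G$ is $O(n/H)$. Fix a constant $H\ge1$ that makes this at most $\nu/32$.

Let $\theta=\gamma/n$. Call a non-steep $j\in S$ *blocked* if the move from $u$ to $u+\theta e^j$ takes a flow of $U\cup O$ to a breakpoint, or takes $x_j$ to zero. Apply (14) with $r=\theta H$ and (15) with $r=\theta$, and use $\Pr(B_j\le\theta H)\le\theta H$. The expected number of blocked flows is $O(\gamma Hn)$. Fix a constant $\gamma>0$ that makes this at most $\nu/32$.

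Call $j\in S$ *useful* if it is neither steep nor blocked and $\sum_{k\in U}|v^j_k|\ge\eta n/500$. By (11), (12) and Markov's inequality, for large $n$ the outcome is regular and has at least $\nu/4$ useful flows with probability at least $1/2$.

For a useful $j$, the allocation $y=\min\{B,\,x+\theta v^j\}$ is feasible. Using $q\cdot v^j=0$, we get
$$\|y-z\|_1\ge\frac{\gamma\eta}{500},\qquad\alpha\cdot(z-y)=\theta|v_j^j|(\alpha_j-q_j)\le\frac{\gamma H}{n}(\alpha_j-q_j).$$

*Step 5: one of these moves is cheap.* Condition on regularity, on the partition, and on all data except $\alpha_S$. This determines $u$, $q$ and the set of useful flows. The only constraints on $\alpha_S$ are $\alpha_j>q_j$, where $0<q_j<1$. So these weights are independent and uniform on $(q_j,1)$.

If there are at least $\nu/4$ useful flows, then one of them has $\alpha_j-q_j\le1/n$ with conditional probability at least $1-e^{-\nu/(4n)}$. This is bounded away from zero, and the corresponding move loses at most $\gamma H/n^2$. The Claim follows. ∎
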